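# Playing Against a Private Learner in Repeated General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an adaptive optimizer can earn above the Stackelberg value against the best differentially private learner. The learner has $m$ actions and full feedback, but does not know the optimizer's payoffs. The optimizer may have any number of actions, and his payoffs are scaled so that one unit of learner regret is worth at most one unit to him.

Let $m$ exceed an absolute constant and let $\varepsilon\le1$. If the optimizer sees the learner's current strategy before moving, the minimax surplus over $T$ rounds is $\widetilde\Theta(\min\{T,m\sqrt{T/\varepsilon}\})$ under pure privacy. It is $\widetilde\Theta(\min\{T,m^{3/4}\sqrt{T/\varepsilon}\})$ under $(\varepsilon,\delta)$-privacy with $0<\delta\le\varepsilon/\sqrt m$. If the players move simultaneously, the pure rate is unchanged for $\varepsilon\le m/\sqrt T$, while for $\varepsilon\le T^{-1/4}$ the approximate rate is $\widetilde\Theta(\min\{T,m^{3/4}\sqrt{T/\varepsilon},mT^{1/4}/\varepsilon\})$. The main step is a swap-regret lower bound that holds for every private learner.

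## 1 Introduction

In a zero-sum game, a learner with small external regret cannot be exploited much. Su [2026] combines this fact with the private FTRL bound of Agarwal and Singh [2017] to limit what a fixed sequence of optimizer strategies earns against private multiplicative weights. That paper also exhibits a profitable alternating strategy and asks whether a better private learner could resist it. We consider the worst-case form of the question: how much exploitation does privacy force on *every* learner?

We allow general-sum games and optimizers who react to the learner's play. The benchmark is the Stackelberg value, which equals the game value in the zero-sum case. The *surplus* is the optimizer's expected reward above $T$ times this benchmark.

Put
$$
\xi=m/\varepsilon\quad\text{if }\delta=0,\qquad\qquad \xi=\sqrt m/\varepsilon\quad\text{if }\delta>0.
$$
Assume that $m$ exceeds an absolute constant, $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt m$. Over the normalized games defined below, we obtain the following minimax rates up to logarithmic factors.

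| Timing | Range | Minimax surplus |
|---|---|---|
| Optimizer sees the current strategy | all | $\min\{T,\sqrt{mT\xi}\}$ |
| Simultaneous | $\delta=0,\ \varepsilon\le m/\sqrt T$ | $\min\{T,m\sqrt{T/\varepsilon}\}$ |
| Simultaneous | $\delta>0,\ \varepsilon\le T^{-1/4}$ | $\min\{T,m^{3/4}\sqrt{T/\varepsilon},mT^{1/4}/\varepsilon\}$ |
| Simultaneous | $\delta>0,\ \varepsilon\ge m^{3/4}T^{-1/4}$ | $\sqrt{mT}$ |

In particular, under either timing, every purely private learner concedes surplus $\widetilde\Omega(T)$ as long as $T\le m^2/\varepsilon$. Without privacy the rate is $\widetilde O(\sqrt{mT})$. In zero-sum games a private learner can achieve $\widetilde O(\sqrt{T\xi})$, which is smaller than $\sqrt{mT\xi}$ by a factor $\sqrt m$. External regret obeys the same smaller bound, so lower bounds on external regret cannot explain our rates.

The first upper bound comes from a standard combination of the Blum–Mansour reduction with tree aggregation. For simultaneous play we give a second learner, which hides recent payoffs in the randomness of her own actions.

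The lower bound combines two mechanisms. A binary tree of actions penalizes the learner unless she moves through about $m$ distinct leaves, each in its own epoch. In every epoch, the optimizer also runs an attack on a shared pool of about $m$ decoy actions. The attack cancels whatever the learner's outputs reveal about the decoys, so she gains nothing by playing them. Privacy ensures that little needs to be cancelled, so a secretly chosen decoy still beats the current leaf. Regrets at different leaves add up, and the learner pays for an $m$-dimensional private problem about $m$ times.

### 1.1 Preliminaries

The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ and $\gtrsim$ hide powers of $\log(mT)$ and, when $\delta>0$, of $\log(e/\delta)$. Throughout, $m\ge2$, $0<\varepsilon\le1$ and $0\le\delta<1$.

**Repeated General-Sum Matrix Games.** The optimizer has payoff matrix $A\in\mathbb R^{n\times m}$ and the learner has $B\in[-1,1]^{n\times m}$. In round $t$ they play $x_t\in\Delta_n$ and $y_t\in\Delta_m$. Define
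$$
\operatorname{gap}(x,i)=\max_j x^\top Be_j-x^\top Be_i,\qquad
\operatorname{Stack}=\max\{x^\top Ae_i:\operatorname{gap}(x,i)=0\}.
$$
A bound on the surplus requires a scale for $A$. We call the game *normalized* if
$$
x^\top Ae_i\le\operatorname{Stack}+\operatorname{gap}(x,i)\qquad\text{for all }x,i.\tag{1}
$$
Every zero-sum game is normalized, with $\operatorname{Stack}=\operatorname{Val}(A)$.

Any game becomes normalized when $A$ is multiplied by a small enough positive constant, depending on the game. To see this, split $\Delta_n$ into finitely many polytopes on which the gaps are linear. It suffices to check (1) at their vertices. There it holds automatically if the gap is zero, and after scaling otherwise.

Our canonical example is the *swap game* of a map $\phi:[m]\to[m]$. The rows of $B$ are all $2^m$ sign vectors, so $B^\top x$ ranges over $[-1,1]^m$. The optimizer's matrix is given by $Ae_i=B(e_{\phi(i)}-e_i)$. Then $x^\top Ae_i\le\operatorname{gap}(x,i)$, and both sides vanish when $B^\top x=0$. Hence this game is normalized and $\operatorname{Stack}=0$.

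**The Learner.** The learner announces $y_t$ and afterwards observes $g_t=B^\top x_t$. She may randomize and may know $B$, but she does not know $A$. A learner who samples an action and reveals only that action announces a vertex of $\Delta_m$.

A *payoff rule* is a sequence of maps $g_t=\pi_t(y_1,\dots,y_t)\in[-1,1]^m$. Two rules are neighbors if they differ in one map. The learner is $(\varepsilon,\delta)$-private if the laws $P,P'$ of $(y_1,\dots,y_T)$ under neighboring rules satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$. This is privacy under adaptive inputs, as in Jain et al. [2023] and Asi et al. [2023]. Our lower bounds for simultaneous play need it only for rules in which $\pi_t$ ignores $y_t$.

For $U\in\mathbb R^{m\times m}$ with rows $U_i$, let $Q(U)$ be the stochastic matrix with rows $\operatorname{softmax}(\eta U_i)$. Let $p(U)$ be its unique stationary distribution. Put $L=\lfloor\log_2T\rfloor+1$ and, if $\delta>0$,
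$$
\rho=\frac{\varepsilon^2}{9\log(e/\delta)}.
$$

> **Algorithm 1: Tree-based private Blum–Mansour**
>
> 1. When a dyadic interval $I\subseteq[T]$ ends, store $\sum_{s\in I}y_sg_s^\top$ with independent noise added to each entry. The noise is $\operatorname{Lap}(2mL/\varepsilon)$ if $\delta=0$, and $\mathcal N(0,2mL/\rho)$ otherwise.
> 2. In round $t$, let $\widetilde U_t$ be the sum of the stored matrices over the dyadic decomposition of $[t-1]$. Announce $y_t=p(\widetilde U_t)$.

> **Algorithm 2: Sampling with occasional noise** (for $\delta>0$)
>
> Start with $V=0$ and divide time into batches of $h$ rounds.
> 1. At the start of a batch, set $\bar p=p(V)$.
> 2. In each round, set $p_t=p(V)$, draw $a_t\sim p_t$ and announce $y_t=e_{a_t}$. Then add $p_tg_t^\top$ to $V$.
> 3. At the end of each full batch, add independent $\mathcal N(0,49m\bar p_i/\rho)$ noise to every entry $V_{ij}$.

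We use four facts from Bun and Steinke [2016]. Call two laws *$r$-close* if their Rényi divergences of every order $a>1$, in both directions, are at most $ar$.

- Gaussians with common covariance $\Sigma$ and mean difference $u$ are $(u^\top\Sigma^{-1}u/2)$-close.
- Laws whose density ratio lies in $[e^{-c},e^c]$ are $(c^2/2)$-close.
- If step $k$ of two sequential experiments is $r_k$-close given every common past, the experiments are $(\sum_k r_k)$-close.
- $r$-closeness implies the privacy inequality with parameters $(r+2\sqrt{r\log(1/\delta)},\delta)$.

Thus $\rho$-closeness under all neighboring rules implies $(\varepsilon,\delta)$-privacy.

**The Optimizer.** The optimizer knows the game and the learner's algorithm, but not her random bits. An *observing* optimizer chooses $x_t$ after seeing $y_1,\dots,y_t$. A *simultaneous* optimizer sees only $y_1,\dots,y_{t-1}$. His surplus is
$$
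\operatorname{Surplus}_T=\mathbb E\sum_{t=1}^T x_t^\top Ay_t-T\operatorname{Stack}.
$$
For a given learner, take the supremum of the surplus over normalized games with arbitrary $n$ and over optimizers of the given timing. Let $S^{\rm obs}$ and $S^{\rm sim}$ be the infima of these suprema over all $(\varepsilon,\delta)$-private learners.

## 2 Related Work

Su and Vlatakis-Gkaragkounis [2026a,b] study the surplus against FTRL with exact and with noisy feedback. The protocol of their first paper lets the optimizer see the current strategy. For general-sum games, Deng et al. [2019] and Mansour et al. [2022] identify swap regret as the quantity that governs exploitation. Proposition 1 restates their connection in our normalization.

Without privacy, Blum and Mansour [2007] obtain swap regret $O(\sqrt{mT\log m})$. Dagan et al. [2024] and Peng and Rubinstein [2024] prove a nearly matching lower bound of $\widetilde\Omega(\min\{T,\sqrt{mT}\})$. We borrow their idea of a tree with payoffs increasing in depth and randomly skipped subtrees. Kearns et al. [2014] run no-swap-regret algorithms on noisy payoffs to compute equilibria privately.

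For private external regret against oblivious adversaries, Asi et al. [2026] attain the optimal rate $\widetilde O(\sqrt T+1/\varepsilon)$. For adaptive adversaries, Asi et al. [2023] prove lower bounds when $m\ge2T$, including linear regret under pure privacy with $\varepsilon\le1/10$. Their adversary disables an expert once the learner has used it. Li and Ye [2026] strengthen the approximate-privacy bound to $\widetilde\Omega(\min\{T,\sqrt T/\varepsilon\})$ when there are many experts. We know of no earlier privacy-dependent lower bound for swap regret beyond those inherited from external regret.

Our decoy attack uses the fingerprinting method of Bun et al. [2014] and Dwork et al. [2015]. Subtracting a posterior mean, and bounding its variation as a martingale, follow the informed-player arguments of Kyle [1985] and Aumann and Maschler [1995]. Cummings et al. [2016] show that adaptive traders can profit from privacy noise in prediction markets.

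Tree aggregation is due to Dwork et al. [2010] and Chan et al. [2011]. Algorithm 2 builds on the privacy of sampling from exponential weights [McSherry and Talwar, 2007] and on the stability of stationary distributions used by Chen and Peng [2020].

## 3 Results

### 3.1 Upper Bound

We begin by converting surplus into swap regret. Define
$$
\operatorname{Swap}_T=\max_{\phi:[m]\to[m]}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^m y_{t,i}\,(g_{t,\phi(i)}-g_{t,i}).\tag{2}
$$

**Proposition 1.** *In every normalized game, $\operatorname{Surplus}_T\le\operatorname{Swap}_T\le2T$. In the swap game of $\phi$, the surplus equals the expectation in (2) for that $\phi$.*

*Proof.* Let $w_i=\mathbb E\sum_ty_{t,i}$. When $w_i>0$, let $\bar x_i=\mathbb E\sum_ty_{t,i}x_t/w_i$. By (1), the optimizer's reward is
$$
\sum_iw_i\bar x_i^\top Ae_i\le T\operatorname{Stack}+\sum_iw_i\operatorname{gap}(\bar x_i,i)=T\operatorname{Stack}+\operatorname{Swap}_T.
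$$
The other claims follow from the definitions. ∎

Hence $S^{\rm obs}$ and $S^{\rm sim}$ are also the minimax values of (2).

Both algorithms are analyzed with the potential
$$
\Phi(U)=\frac1\eta\sum_i\log\sum_je^{\eta U_{ij}}.
$$
We have $\Phi(0)=m\log m/\eta$ and $\sum_iU_{i,\phi(i)}\le\Phi(U)$. Hoeffding's lemma, applied to each row, gives
$$
\Phi(U+yg^\top)\le\Phi(U)+y^\top Q(U)g+\eta/2\qquad(y\in\Delta_m,\ \|g\|_\infty\le1).\tag{3}
$$

**Theorem 2.** *Algorithm 1 is $(\varepsilon,\delta)$-private. For a suitable $\eta$, in every normalized game and against every observing optimizer,*
$$
\operatorname{Surplus}_T=\widetilde O\big(\sqrt{mT\xi}\big).
$$

*Proof.* Consider two rules that differ in round $s$. Given the same previously stored matrices, they produce the same announcements and, except in round $s$, the same payoffs. The matrix $y_sg_s^\top$ changes by at most $2m$ in entrywise $\ell_1$ norm and by at most $2\sqrt m$ in Frobenius norm. It enters at most $L$ stored matrices. So the two laws of the stored matrices have density ratio within $e^{\pm\varepsilon}$ for Laplace noise, and are $\rho$-close for Gaussian noise. The announcements are functions of these matrices, which proves privacy.

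Let $U_t=\sum_{s<t}y_sg_s^\top$. The error $\widetilde U_t-U_t$ is a sum of at most $L$ noise matrices. The standard bounds on Laplace and Gaussian maxima give
$$
\mathbb E\max_{i,j}|\widetilde U_{t,ij}-U_{t,ij}|\le\nu,\qquad\nu=\widetilde O(\xi).
$$
Stationarity gives $y_t^\top Q(\widetilde U_t)g_t=y_t^\top g_t$. Since softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$,
$$
\mathbb E\big[y_t^\top Q(U_t)g_t-y_t^\top g_t\big]\le\eta\nu.
$$
This step needs no independence between $g_t$ and the noise. Summing (3) yields
$$
\operatorname{Swap}_T\le\frac{m\log m}{\eta}+\eta T\Big(\nu+\frac12\Big).
$$
Optimize $\eta$ and apply Proposition 1. ∎

**Remark 1.** The same proof applies to the single row $\sum_{s<t}g_s$, with $y_t$ equal to its noisy softmax. It gives external regret at most $(\log m)/\eta+\eta T(\nu+1/2)$, which optimizes to $\widetilde O(\sqrt{T\xi})$. This bounds the surplus in zero-sum games.

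A simultaneous optimizer cannot react to the action sampled in the current round. Algorithm 2 uses this to add noise less often.

**Theorem 3.** *Let $\delta>0$. For suitable $\eta$ and $h$, Algorithm 2 is $(\varepsilon,\delta)$-private and, in every normalized game and against every simultaneous optimizer,*
$$
\operatorname{Surplus}_T=\widetilde O\Big(\sqrt{mT}+\frac{mT^{1/3}}{\varepsilon^{2/3}}+\frac{mT^{1/4}}{\varepsilon}\Big).
$$

*Proof.* Take
$$
\eta=\frac1{32}\min\Big\{\sqrt{\frac mT},\Big(\frac\rho T\Big)^{1/3},\Big(\frac{\rho^2}T\Big)^{1/4}\Big\},\qquad
h=\Big\lfloor\min\Big\{\frac1{16\eta},\frac{\rho}{784\eta^2}\Big\}\Big\rfloor.
$$
Since $\eta\le\sqrt\rho/32$, we have $h\ge1$.

*Stability.* By the Markov chain tree theorem [Anantharam and Tsoucas, 1989], $p_k(V)$ is proportional to the sum, over spanning trees directed toward $k$, of the product of the entries of $Q(V)$ along the tree. Each tree uses at most one entry from each row. Replacing $V$ by $V'$ changes $\log Q_{ij}$ by at most $2\eta\|V_i-V_i'\|_\infty$. Hence
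$$
|\log p_k(V)-\log p_k(V')|\le4\eta\sum_i\|V_i-V_i'\|_\infty.\tag{4}
$$
In particular, throughout a batch, $p_{t,i}\le e^{4\eta h}\bar p_i\le2\bar p_i$.

*Privacy.* Enlarge the transcript to include $V$ after each addition of noise. Take two rules that differ in round $s$, and fix a common past transcript. The conditional laws can differ only in the batch containing $s$.

Within that batch, let $d=\max_{i,j}|V_{ij}-V'_{ij}|/\bar p_i$. Immediately after round $s$ we have $d\le4$. In each later round the payoffs agree, and (4) gives
$$
|\log p_{t,i}-\log p'_{t,i}|\le4\eta d,\qquad |p_{t,i}-p'_{t,i}|\le8\eta d\,\bar p_i.
$$
So $d$ grows by a factor of at most $1+8\eta$ per round, and $d\le4e^{8\eta h}<7$ throughout the batch.

Each sampled action is therefore $392\eta^2$-close between the two runs. These actions contribute at most $392\eta^2h\le\rho/2$ in total. The noisy matrix at the end of the batch contributes at most
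$$
\sum_{i,j}\frac{(7\bar p_i)^2}{2\cdot49m\bar p_i/\rho}=\frac\rho2.
$$
Thus the transcripts are $\rho$-close.

*Surplus.* Given the past, $a_t$ is independent of $g_t$. We may therefore replace $y_t$ by $p_t$ in (2). The added noise has conditional mean zero, so
$$
\operatorname{Swap}_T\le\mathbb E\Big[\Phi(V_{\rm final})-\sum_tp_t^\top g_t\Big].
$$
By (3) and stationarity, a payoff update raises $\Phi$ by at most $p_t^\top g_t+\eta/2$. By Jensen's inequality and the Gaussian moment generating function, an addition of noise raises its expectation by at most
$$
\sum_i\frac\eta2\cdot\frac{49m\bar p_i}{\rho}=\frac{49\eta m}{2\rho}.
$$
There are at most $T/h$ such additions, and $1/h=O(\eta+\eta^2/\rho)$. Hence
$$
\operatorname{Swap}_T=O\Big(\frac{m\log m}\eta+\eta T+\frac{mT\eta^2}\rho+\frac{mT\eta^3}{\rho^2}\Big)=O\Big(\frac{m\log m}\eta\Big).
$$
Proposition 1 finishes the proof. ∎

### 3.2 Lower Bound

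We now fix an arbitrary private learner and work under the following assumption.

**Assumption 1.** *We have $m\ge m_0$ for a sufficiently large absolute constant $m_0$, and $0\le\delta\le\varepsilon/\sqrt m$.*

Set
$$
M=\lfloor m/4\rfloor,\qquad H=\lceil\log_2m\rceil,\qquad\lambda=\log(mT),
$$
$$
\gamma=\frac1{720H^3},\qquad b=\frac{\gamma\xi}{30},\qquad\Lambda=\lceil576H^3\lambda\rceil^2.
$$
The construction has four parameters: a power of two $N\le m/4$, positive integers $K,\tau$ with $NK\tau\le T$, and $\alpha\in(0,1]$. Put
$$
\beta=\frac1{\lambda\sqrt K},\qquad\Delta=\frac{\alpha\beta}{24}.
$$
We use the matrix $B$ common to all swap games, so the optimizer can choose any $g_t\in[-1,1]^m$.

**Actions and schedule.** Identify $2N-1$ actions with the nodes of a complete binary tree with $N$ leaves. Another $2M$ actions are *decoys*, labeled $(j,\pm)$ for $j\in[M]$. All remaining actions are *idle* and always pay zero.

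Divide the first $NK\tau$ rounds into $N$ epochs, one for each leaf, from left to right. Each epoch consists of $K$ blocks of $\tau$ rounds.

Independently, *cut* each internal node with probability $1/H$. A leaf is *live* unless it lies in the right subtree of a cut node. Each leaf is live with probability at least $(1-1/H)^H\ge1/4$. Outside the epochs of live leaves, all payoffs are zero.

**Tree payoffs.** During the epoch of a live leaf $\ell$, the node at depth $d$ on the path from the root to $\ell$ pays $\Delta(1+d/H)\in[\Delta,2\Delta]$. All other nodes pay zero.

**Decoy payoffs.** For every block of every epoch, draw an independent vector $\theta$ uniformly from $[-1,1]^M$. For each round $t$ of that block, independently given $\theta$, draw

- $\zeta_t\sim\operatorname{Bernoulli}(\alpha)$, and
- $X_t\in\{-1,1\}^M$ with independent coordinates and mean $\theta$.

Fix a block in a live epoch. Let $\mathcal G$ record which leaves up to the current one are live, together with all variables $\theta,\zeta,X$ of earlier blocks. For a round $t$ of the block, define
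$$
\mathcal F_t=\mathcal G\vee\sigma(y_1,\dots,y_t),\qquad\mu_t=\mathbb E[\theta\mid\mathcal F_t].
$$
In the first round of the block, $\mu_t=0$. Let $\mu_t^-=0$ in that round and $\mu_t^-=\mu_{t-1}$ afterwards. The observing optimizer gives decoy $(j,\pm)$ the payoff
$$
\pm\tfrac12(\zeta_tX_{t,j}-\alpha\mu_{t,j}).\tag{5}
$$
The simultaneous optimizer uses $\mu_t^-$ in place of $\mu_t$.

These definitions are recursive in $t$, since $y_t$ depends only on earlier payoffs. We fix versions of the $\mu_t$ that take values in $[-1,1]^M$ on every history.

**Swap maps.** For each leaf, let $S$ be the sum of the $K$ vectors $\theta$ in its epoch. Let $f$ be $\beta S$ clipped coordinatewise to $[-1,1]$. Using fresh randomness, give the leaf the *target* $(j,\pm)$ with probability $(1\pm f_j)/(2M)$. The targets do not affect play.

Define three maps, each fixing all actions not mentioned:

- $\phi_0$ sends every action to the root.
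- $\phi_1$ sends every internal node to its right child.
- $\phi_2$ sends every cut node to its left child and every leaf to its target.

Privacy enters only through the next lemma.

**Lemma 4.** *Suppose that $\tau=1$ or $\alpha\tau\le b$. Under either timing, every round of a live epoch satisfies*
$$
\mathbb E\big[\|\mu_t\|_2^2\mid\mathcal G\big]\le\gamma M.
$$

*Proof.* If $\tau=1$, then $\mu_t=0$. Otherwise, condition on $\mathcal G$ throughout, and write $W_s=\zeta_sX_s$ for rounds $s$ of the block. Once the $W_s$ are fixed, the optimizer's play before round $t$ is a payoff rule. Changing one $W_s$ changes at most one map of that rule.

*Case $\delta=0$.* Let $P_\theta$ be the law of $(y_1,\dots,y_t)$ given $\theta$. Let $P_*$ be its law when all $W_s$ are zero. Apply privacy once for each nonzero $W_s$ and average over the $W_s$. This gives
$$
e^{-\varepsilon\alpha\tau}P_*\le(1-\alpha+\alpha e^{-\varepsilon})^\tau P_*\le P_\theta\le(1-\alpha+\alpha e^\varepsilon)^\tau P_*\le e^{2\varepsilon\alpha\tau}P_*.
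$$
So the posterior of $\theta$ has density at most $e^{3\varepsilon\alpha\tau}$ with respect to the prior. For every $u\in\mathbb R^M$,
$$
e^{\langle u,\mu_t\rangle}\le\mathbb E\big[e^{\langle u,\theta\rangle}\mid\mathcal F_t\big]\le e^{3\varepsilon\alpha\tau+\|u\|_2^2/2}.
$$
Taking $u=\mu_t$ gives $\|\mu_t\|_2^2\le6\varepsilon\alpha\tau\le\gamma m/5\le\gamma M$.

*Case $\delta>0$.* Write $\mu=\mu_t$ and $v^2=\mathbb E\|\mu\|_2^2$. Given all the $\zeta_s$, the function $G_j(\theta)=\mathbb E[\mu_j\mid\theta,\zeta]$ is a polynomial. Differentiating the law of the $X_s$ gives
$$
(1-\theta_j^2)\,\partial_jG_j(\theta)=\mathbb E\Big[\mu_j\sum_s\zeta_s(X_{s,j}-\theta_j)\ \Big|\ \theta,\zeta\Big].
$$
By integration by parts, the left side has expectation $2\mathbb E[\theta_j\mu_j]=2\mathbb E\mu_j^2$. Summing over $j$,
$$
2v^2=\alpha\sum_s\mathbb E\big[\langle\mu,X_s-\theta\rangle\mid\zeta_s=1\big].\tag{6}
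$$

Fix $s$, and let $Y=\langle\mu,X_s-\theta\rangle$ in the run with $\zeta_s=1$. In a second run, replace $W_s$ by a fresh draw from its original law given $\theta$. Let $\mu'$ be the same function of the second run's announcements, and put $Y'=\langle\mu',X_s-\theta\rangle$.

The vector $\mu'$ has the original law of $\mu$ and is independent of $X_s$ given $\theta$. Hence
$$
\mathbb EY'=0,\qquad\mathbb E|Y'|\le(\mathbb EY'^2)^{1/2}\le v.
$$
With all the optimizer's variables fixed, the two runs use neighboring rules, and $|Y|,|Y'|\le2M$. Integrating the privacy inequality over level sets gives
$$
\mathbb EY^+\le e^\varepsilon\mathbb E(Y')^++2M\delta,\qquad
\mathbb EY^-\ge e^{-\varepsilon}\mathbb E(Y')^--2M\delta.
$$
Therefore $\mathbb EY\le2\varepsilon v+4M\delta$. Substituting in (6) yields $v^2\le\varepsilon\alpha\tau v+2\delta\alpha\tau M$. Thus
$$
v^2\le(\varepsilon\alpha\tau)^2+4\delta\alpha\tau M\le\frac{\gamma^2m}{900}+\frac{4\gamma M}{30}\le\gamma M.\qquad∎
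$$

We next show that, up to a small error, *every* action has positive conditional regret against one fixed mixture of the three maps.

Let $g_t^\circ$ be the payoff vector obtained by using (5) for the decoys. It equals $g_t$ for the observing optimizer, and is an auxiliary vector for the simultaneous one. Put
$$
(w_0,w_1,w_2)=(1,\,2H,\,5H^3),\qquad w_0+w_1+w_2\le6H^3.
$$

**Lemma 5.** *Under the hypothesis of Lemma 4, every round of a live epoch satisfies*
$$
\mathbb E\Big[\sum_{k=0}^2w_k\sum_iy_{t,i}\big(g^\circ_{t,\phi_k(i)}-g^\circ_{t,i}\big)\ \Big|\ \mathcal G\Big]\ge\frac{3\Delta}4.
$$

*Proof.* Let $\ell$ be the current leaf. All payoffs in this proof refer to $g_t^\circ$. We make three observations about conditioning on $\mathcal F_t$.

First, $\mathbb E[\zeta_tX_t\mid\mathcal F_t]=\alpha\mu_t$, so every decoy has conditional mean payoff zero. So does the target of any leaf other than $\ell$, because that target is conditionally independent of the current block's variables.

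Second, suppose that $\ell$ lies in the left subtree of a node $v$. Whether $v$ is cut affects only later epochs. Its conditional probability of being cut is therefore still $1/H$.

Third, the target of $\ell$ has conditional mean payoff
$$
\frac{\alpha}{2M}\mathbb E\big[\langle f,\theta-\mu_t\rangle\mid\mathcal F_t\big].\tag{7}
$$
The vectors of earlier blocks are $\mathcal F_t$-measurable, and those of later blocks are independent and centered. Hence
$$
\mathbb E\big[\langle S,\theta-\mu_t\rangle\mid\mathcal F_t\big]=\mathbb E\big[\|\theta\|_2^2\mid\mathcal F_t\big]-\|\mu_t\|_2^2.
$$
Also, $|\langle f-\beta S,\theta-\mu_t\rangle|\le2\|f-\beta S\|_1$. Since $\alpha\beta/2=12\Delta$, the quantity (7) is at least $\Delta(3-12E_t)$, where
$$
E_t=\mathbb E\Big[\Big(\frac14-\frac{\|\theta\|_2^2}M\Big)^++\frac{\|\mu_t\|_2^2}M+\frac{2\|f-\beta S\|_1}{\beta M}\ \Big|\ \mathcal F_t\Big]\ge0.
$$

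These observations give the following lower bounds on $\mathbb E[g^\circ_{t,\phi_k(i)}-g^\circ_{t,i}\mid\mathcal F_t]/\Delta$.

| Action $i$ | $\phi_0$ | $\phi_1$ | $\phi_2$ |
|---|---|---|---|
| Decoy, idle action, or node off the path to $\ell$ | $1$ | $0$ | $0$ |
| Node with $\ell$ in its right subtree | $-1$ | $1/H$ | $0$ |
| Node with $\ell$ in its left subtree | $-1$ | $-2$ | $1/H^2$ |
| The leaf $\ell$ | $-1$ | $0$ | $1-12E_t$ |

In the first row, the children of a node off the path are also off the path. In the second row, the node is not cut, because $\ell$ is live. In the third row, $\phi_2$ gains $\Delta/H$ with conditional probability $1/H$.

The weighted row sums are $1$, $1$, $H-1$ and $5H^3-1-60H^3E_t$. Each is at least $1-60H^3E_t$. Since $y_t$ is $\mathcal F_t$-measurable and $180H^3\gamma=1/4$, it suffices to show that $\mathbb E[E_t\mid\mathcal G]\le3\gamma$.

We bound the three terms of $E_t$ in turn.

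- Since $\mathbb E\theta_j^2=1/3$, Hoeffding's inequality bounds the expectation of the first term by $e^{-M/72}$. This is at most $\gamma$ for $m\ge m_0$.
- Lemma 4 bounds the expectation of the second term by $\gamma$.
- Hoeffding's inequality gives $\mathbb P(|\beta S_j|>x)\le2e^{-\lambda^2x^2/2}$, so $\mathbb E|f_j-\beta S_j|\le2e^{-\lambda^2/2}$. The expectation of the third term is at most $4\lambda\sqrt T e^{-\lambda^2/2}\le4\lambda e^{(\lambda-\lambda^2)/2}$. Since $\lambda\ge\log m$ and $H\le2\lambda$, this is at most $\gamma$ for $m\ge m_0$. ∎

**Proposition 6.** *Suppose that $\tau=1$ or $\alpha\tau\le b$. In some swap game, an observing optimizer obtains*
$$
\operatorname{Surplus}_T\ge\frac{N\alpha\tau\sqrt K}{1152H^3\lambda}.\tag{8}
$$
*A simultaneous optimizer obtains the same bound if, in addition, $\tau=1$ or $\tau\ge\Lambda mK$.*

*Proof.* By Lemma 5, each block of a live epoch has expected weighted gain at least $3\Delta\tau/4$ with respect to $g^\circ$. For the observing optimizer, and also when $\tau=1$, we have $g=g^\circ$.

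In the remaining case, $\|g_t-g_t^\circ\|_\infty\le\frac\alpha2\|\mu_t-\mu_t^-\|_2$. Within a block, $(\mu_t)$ is a martingale that starts at zero and satisfies $\|\mu_t\|_2^2\le M$. Orthogonality of its increments and the Cauchy–Schwarz inequality give
$$
\mathbb E\Big[\sum_{t\text{ in the block}}\|\mu_t-\mu_t^-\|_2\ \Big|\ \mathcal G\Big]\le\sqrt{\tau M}.
$$
So replacing $g^\circ$ by $g$ costs at most $6H^3\alpha\sqrt{\tau M}$ per block. When $\tau\ge\Lambda mK$, this is at most $\Delta\tau/4$.

In every case, each block of a live epoch contributes at least $\Delta\tau/2$. The expected number of such blocks is at least $NK/4$. Choose $\phi=\phi_k$ with probability proportional to $w_k$. Its expected total gain is at least
$$
\frac1{6H^3}\cdot\frac{NK}4\cdot\frac{\Delta\tau}2=\frac{N\alpha\tau\sqrt K}{1152H^3\lambda}.
$$

The cuts, the variables $\theta,\zeta,X$, the targets and the index $k$ can all be drawn before play, independently of the learner. Some realization attains at least this expected gain. It specifies one map $\phi$ and one deterministic optimizer with the required timing. The learner does not know $A$, so her behavior does not depend on $\phi$. By Proposition 1, the gain is the surplus in the swap game of $\phi$. ∎

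It remains to choose the parameters.

**Theorem 7.** *Under Assumption 1, the following hold.*

*(a)* $S^{\rm sim}=\widetilde\Omega\big(\min\{T,\sqrt{mT}\}\big)$.

*(b)* $S^{\rm obs}=\widetilde\Omega\big(\min\{T,\sqrt{mT\xi}\}\big)$.

*(c) If $m\le\sqrt T$, or $\delta=0$, or $\varepsilon\le T^{-1/4}$, then*
$$
S^{\rm sim}=\widetilde\Omega\big(\min\{T,\ \sqrt{mT\xi},\ \xi\sqrt m\,T^{1/4}\}\big).
$$

*Proof.* Given $N\le T$, put $P=\lfloor T/N\rfloor$. We always choose $\tau\le P$ and $K=\lfloor P/\tau\rfloor$. Then $K\ge T/(4N\tau)$, and (8) gives
$$
\operatorname{Surplus}_T\gtrsim\alpha\sqrt{NT\tau}.\tag{9}
$$

For (a) and (b), let $\alpha=1$, and let $N$ be the largest power of two not exceeding $\min\{m/4,T\}$. Then $N\ge\min\{m,T\}/8$. Taking $\tau=1$ proves (a). Taking $\tau=\min\{P,\max\{1,\lfloor b\rfloor\}\}$ gives $N\tau\gtrsim\min\{T,m\xi\}$, which proves (b).

For (c), first suppose that $m\le\sqrt T$. If $T<\Lambda m$, then $T<\Lambda^2$, and (a) already gives surplus $\gtrsim T$.

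Otherwise, let $N$ be the largest power of two not exceeding $\min\{m/4,T/(\Lambda m)\}$. Then $N\ge m/(2\Lambda)$ and $P\ge\Lambda m$. Put $\tau_0=\lceil\sqrt{\Lambda mP}\rceil\le P$. Every $\tau\in[\tau_0,P]$ satisfies $\Lambda mK\le\Lambda mP/\tau\le\tau$, as Proposition 6 requires. There are two cases.

- If $b\ge\tau_0$, take $\alpha=1$ and $\tau=\min\{P,\lfloor b\rfloor\}$. Then (9) gives surplus $\gtrsim\min\{T,\sqrt{mT\xi}\}$.
- If $b<\tau_0$, take $\tau=\tau_0$ and $\alpha=b/\tau_0$. Since $\tau_0=\widetilde O(\sqrt T)$, (9) gives surplus $\gtrsim b\sqrt{NT/\tau_0}\gtrsim\xi\sqrt m\,T^{1/4}$.

Finally, suppose that $m>\sqrt T$, and put $m'=\lfloor\sqrt T\rfloor$. If $m'<m_0$, then $T$ is bounded and (a) suffices. Otherwise, run the construction with $m'$ in place of $m$ and make the extra actions idle. If $\delta=0$ or $\varepsilon\le T^{-1/4}$, the corresponding parameter $\xi'$ is $\Omega(\sqrt T)$. All three terms in the bound for $m'$ are then $\Omega(T)$. ∎

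**Corollary 8.** *Under Assumption 1, all four rates in the table of Section 1 are tight up to logarithmic factors in their stated ranges.*

*Proof.* Proposition 1 always gives the upper bound $2T$, and Theorem 2 applies to both timings.

The first row follows from Theorems 2 and 7(b). The second follows from Theorems 2 and 7(c), since $\delta=0$ and $\varepsilon\le m/\sqrt T$ imply $\xi\sqrt m\,T^{1/4}\ge\sqrt{mT\xi}$.

For the third row, $\varepsilon\le T^{-1/4}$ makes $mT^{1/4}/\varepsilon$ the largest term in Theorem 3. Use the better of the two algorithms, and apply Theorem 7(c).

For the fourth row, $\sqrt{mT}$ is the largest term in Theorem 3. The range forces $T\ge m^3$, so Theorem 7(a) matches it. ∎

## 4 Future Directions

The rate against observing optimizers is now known for all parameters covered by Assumption 1. For simultaneous play, our bounds do not match in general when $\delta=0$ and $\varepsilon>m/\sqrt T$, or when $\delta>0$ and $T^{-1/4}<\varepsilon<m^{3/4}T^{-1/4}$.

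Our optimizer has $2^m$ actions and computes posterior means, which may be intractable. It remains open whether the same surplus is possible with polynomially many actions or in polynomial time.

The lower bound also relies on the optimizer reacting to the learner's announcements. It does not determine the optimal dependence on $m$ when his strategies are fixed in advance.
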